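# A Spectral Inertia Theorem for Partitioned Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Hessian of the Lagrangian of a constrained optimization problem is a real symmetric matrix $M$ with blocks $A,B,B^T,0$. By a theorem of Jongen, Möbert, Rückmann, and Tammer, the matrix $B$ and the restriction of $A$ to $\operatorname{Ker}(B^T)$ determine the signs of the eigenvalues of $M$. We find all spectra that $M$ can have when $B$ and this restriction are prescribed. The restriction may be indefinite or singular, and $B$ may have any rank. The answer is an additive eigenvalue problem for the logarithms of the data. We then solve the corresponding problem for a symmetric matrix with a prescribed nonsingular leading block and an arbitrary prescribed Schur complement. Finally, we express the first answer by multiplicative Horn inequalities, which involve $\operatorname{rank}(B)$ auxiliary unknowns when the restriction is singular.

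## 1. INTRODUCTION

In [12] E. V. Haynsworth showed that a symmetric matrix

$$
N=\begin{pmatrix}A&C\\ C^T&D\end{pmatrix}\tag{1.1}
$$

with $A$ nonsingular satisfies $\operatorname{In}(N)=\operatorname{In}(A)+\operatorname{In}(S)$. Here $S=D-C^TA^{-1}C$ is the Schur complement, and the inertia $\operatorname{In}$ counts positive, negative, and zero eigenvalues. In optimization one meets the matrix

$$
M=\begin{pmatrix}A&B\\ B^T&0\end{pmatrix},\tag{1.2}
$$

where $A$ is any symmetric $(n,n)$ matrix and $B$ is an $(n,m)$ matrix of rank $k$. Let the columns of $W$ be an orthonormal basis of $\operatorname{Ker}(B^T)$, and let $R=W^TAW$ be the *reduced Hessian*. The inertia theorem of H. Th. Jongen, T. Möbert, J. Rückmann, and K. Tammer [13, Theorem 2.1] states that

$$
\operatorname{In}(M)=\operatorname{In}(R)+(k,k,m-k).\tag{1.3}
$$

S.-P. Han and O. Fujiwara [11] had obtained this for nonsingular $R$; see also [5, 9]. General inertia formulas for restricted quadratic forms were given by J. H. Maddocks [19].

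These results concern signs. We ask for *all* the information that $B$ and $R$ carry about the eigenvalues of $M$.

The literature on the size of these eigenvalues mainly provides enclosing intervals [4, 10, 20]. W. Krendl, V. Simoncini, and W. Zulehner [17] found sharp intervals for $B$ of full column rank and $R$ nonsingular. Their bounds also use the norm or the extreme eigenvalues of $A$, which are not among our data, and do not describe the joint range of the eigenvalues. Complete descriptions are known for other data, namely the diagonal blocks [18] or an off-diagonal block [7] of a symmetric matrix. To our knowledge, none has been given for the data in (1.3).

Section 2 gives such a description, with no assumption on $B$ or $R$. Formula (1.3) is the part of it that counts the eigenvalues.

Section 3 does the same for Haynsworth's formula, for which interlacing results were known [21]. The two theorems together cover every symmetric matrix (1.1), including those with singular $A$.

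Section 4 turns the description of Section 2 into a finite system of inequalities, using the solution of Horn's problem by A. Klyachko and by A. Knutson and T. Tao [14, 16].

Our results have two close relatives. One is Klyachko's theorem [15] that singular values of products and eigenvalues of sums correspond under the logarithm; see [1] for another proof and the real case. The positive definite case of Section 3 belongs to that circle of results, and we claim no novelty for it. The other is the convexity theorem of E. P. van den Ban [3] and its extension [2]. It concerns minimal parabolic subgroups, which in our setting correspond to scalar pivots in place of blocks. The analysis of critical points and the deformation of a nonlinear problem to a linear one are established methods in this area, going back to G. Heckman; see the introduction of [2].

All matrices are real, and blocks of size zero are allowed.

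## 2. THE SPECTRAL INERTIA THEOREM

A *list* is a finite nonincreasing sequence of real numbers. Functions, and the addition of scalars, act on lists entrywise. For a symmetric matrix $K$, let $\lambda(K)$ be the list of its eigenvalues and $\lambda_+(K)$ the list of its positive eigenvalues, and put $\lambda_-(K)=\lambda_+(-K)$. For lists $x,y$ of the same length $l$ and an integer $z\ge0$, we write

$$
x\preceq_z y\quad\text{if}\quad x_i\le y_i\ \ (i\le l)\quad\text{and}\quad y_{i+z}\le x_i\ \ (i\le l-z).
$$

Thus $\preceq_0$ is equality. We use two classical facts about a symmetric $(l,l)$ matrix $K$ with $\lambda(K)=x$.

**(F1)** [22] The lists $\lambda(K+Z)$, with $Z$ positive semidefinite of rank at most $z$, are exactly the lists $y$ with $x\preceq_z y$.

**(F2)** [6] The spectra of the symmetric matrices of order $l+z$ with leading block $K$ are exactly the lists $y$ with $y_i\ge x_i\ge y_{i+z}$ for $i\le l$.

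**Theorem 2.1** (Spectral inertia theorem). *Let $B$ be an $(n,m)$ matrix of rank $k$, let $\sigma$ be the list of its nonzero singular values, and let $W$ be as above. Let $R$ be a symmetric matrix of order $n-k$, with*

$$
\operatorname{In}(R)=(p,q,z),\qquad \mu=\lambda_+(R),\qquad \nu=\lambda_-(R).
$$

*For lists $\alpha,\beta$ of positive numbers, statements* (i) *and* (ii) *are equivalent.*

(i) *There is a symmetric matrix $A$ with $W^TAW=R$ such that the matrix (1.2) has $\lambda_+(M)=\alpha$ and $\lambda_-(M)=\beta$.*

(ii) *There are symmetric matrices*

$$
X=\begin{pmatrix}X_1&X_{12}\\ X_{12}^T&X_2\end{pmatrix},\qquad
Y=\begin{pmatrix}Y_1&Y_{12}\\ Y_{12}^T&Y_2\end{pmatrix}\tag{2.1}
$$

*of orders $k+p$ and $k+q$, with $X_1$ and $Y_1$ of order $k$, such that*

$$
\begin{gathered}
\lambda(X)=\log\alpha,\quad \lambda(Y)=\log\beta,\quad
\lambda(X_2)=\log\mu,\quad \lambda(Y_2)=\log\nu,\\
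2\log\sigma\preceq_z\lambda(X_1+Y_1).
\end{gathered}
$$

In particular, $\alpha$ and $\beta$ have lengths $k+p$ and $k+q$, which is (1.3).

We shall show that the attainable logarithmic data form a cone, and then compute this cone near its vertex. The first step is also needed in Section 3, so we carry it out for two families $\mathcal F$ of symmetric matrices.

*Family I.* For fixed $k,p,q$, it consists of the matrices

$$
K=\begin{pmatrix}0&0&F\\ 0&R_0&G\\ F^T&G^T&E\end{pmatrix}\tag{2.2}
$$

with $F$ nonsingular of order $k$ and $\operatorname{In}(R_0)=(p,q,0)$. We call $F,R_0$ the *pivots*. Let $K^\circ$ be the matrix (2.2) with $G$ and $E$ replaced by zero, and put

$$
\Phi(K)=\log\bigl(\lambda_+(K),\lambda_-(K);\ \lambda_+(R_0),\lambda_-(R_0),\lambda(F^TF)\bigr).
$$

*Family II.* It consists of the matrices $K$ of the form (1.1) whose *pivots* $A$ and $S$ are nonsingular and have fixed inertias. Put $K^\circ=\operatorname{diag}(A,S)$ and

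$$
\Phi(K)=\log\bigl(\lambda_+(K),\lambda_-(K);\ \lambda_+(A),\lambda_-(A),\lambda_+(S),\lambda_-(S)\bigr).
$$

Each family is an open subset of a vector space. Block elimination gives $K=LK^\circ L^T$ with $L$ unit block lower triangular. Hence $\det K=\det K^\circ\neq0$, the inertia is constant on $\mathcal F$, and $\Phi$ is continuous. Moreover, let $L$ be any nonsingular block lower triangular matrix, with block diagonal part $L_0$. Then

$$
LKL^T\in\mathcal F,\qquad (LKL^T)^\circ=L_0K^\circ L_0^T.\tag{2.3}
$$

**Lemma 2.2.** *For both families, $\Phi(\mathcal F)$ is closed and is invariant under multiplication by positive numbers.*

*Proof.* We may assume that $k\ge1$ in Family I and that both blocks are nonempty in Family II, the other cases being trivial.

Write $\Phi(K)=(x';x'')$, divided at the semicolon. Since $\det K=\det K^\circ$, the image of $\Phi$ lies in the hyperplane $\mathcal H$ given by $\sum x'_i=\sum x''_j$. Call a point of $\mathcal H$ *generic* if each of its lists is strictly decreasing and it satisfies no equation

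$$
\sum_{i\in\mathcal I}x'_i=\sum_{j\in\mathcal J}x''_j\tag{2.4}
$$

in which $\mathcal I$ is a nonempty proper set of indices. Positive multiples of generic points are generic.

*Step 1: the image is closed.* Suppose that $\Phi(K_j)$ converges. Then $(K_j)$ is bounded, and so are the pivots and their inverses. A subsequence therefore converges to a member of $\mathcal F$.

*Step 2: critical points.* Suppose that the lists in $\Phi(K)$ are strictly decreasing, so that $\Phi$ is smooth near $K$. Let $\ell(x)=\sum u_ix_i'-\sum v_jx_j''$, and suppose that $K$ is a critical point of $\ell\circ\Phi$.

Put $T=\sum u_ie_ie_i^T$, where $e_i$ is a unit eigenvector of $K$ belonging to the entry $x_i'$. Define a block diagonal matrix $T_0$ in the same way from the weights $v_j$ and the eigenvectors of the symmetric pivots. In Family I, the weight belonging to a singular value of $F$ is put both on its left singular vector, in the first block, and on its right singular vector, in the third block.

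Let $Z$ be block lower triangular, and differentiate along $(I+\varepsilon Z)K(I+\varepsilon Z)^T$ at $\varepsilon=0$. The derivative of $x_i'$ is $2e_i^TZe_i$. By (2.3), the same formula holds for the symmetric pivots, with the appropriate diagonal block of $Z$. For a singular value of $F$ with left and right unit singular vectors $\xi,\eta$, the logarithm of its square has derivative $2\xi^TZ_{11}\xi+2\eta^TZ_{33}\eta$. Consequently

$$
\operatorname{tr}\bigl((T-T_0)Z\bigr)=0 .
$$

Taking for $Z$ the block lower triangular part of the symmetric matrix $T-T_0$, we obtain

$$
T=T_0,\qquad\text{and hence}\qquad T_0K=KT_0.\tag{2.5}
$$

*Step 3: if $\Phi(K)$ is generic, then $\Phi:\mathcal F\to\mathcal H$ is a submersion at $K$.* Let $\ell$ annihilate the range of the derivative, and suppose that $T$ is not scalar. By (2.5), an eigenspace of $T$ and its orthogonal complement are invariant under $K$, and each is the direct sum of its intersections with the block subspaces. So $K$ splits orthogonally as $K_1\oplus K_2$, where both summands have the same block form as $K$, and the pivots split accordingly.

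The identity $|\det K_1|=|\det K_1^\circ|$ is then an equation (2.4), contrary to genericity. Thus $T=T_0$ is scalar. All the $u_i$ and $v_j$ are therefore equal, and $\ell$ vanishes on $\mathcal H$.

*Step 4: $\Phi(K)$ is generic for a dense set of $K$.* The lists are strictly decreasing on an open dense set $\mathcal F'\subset\mathcal F$. Indeed, the relevant discriminants are rational functions of $K$, and they are nonzero when $K=K^\circ$ has suitable diagonal pivots.

Suppose that an equation (2.4) holds on a nonempty open subset of $\mathcal F'$. Step 2 applies at every point of this subset, with weights $0$ and $1$ and a nonscalar $T$. Take one such point, and use the eigenvectors and singular vectors of its pivots as bases of the blocks. Keeping the pivots fixed, perturb it within the subset so that all entries of $G$ and $E$ (Family I), or of $C$ (Family II), are nonzero.

The graph of the nonzero entries of the resulting matrix $K$ is connected. Hence the diagonal matrix $T_0$, which commutes with $K$, is scalar. This contradicts $T_0=T$. So each of the finitely many equations (2.4) holds only on a closed nowhere dense subset of $\mathcal F'$.

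*Step 5.* Let $x\in\Phi(\mathcal F)$ be generic. The set $\{t>0\mid tx\in\Phi(\mathcal F)\}$ contains $1$. It is closed in $(0,\infty)$ by Step 1 and open by Step 3, so it equals $(0,\infty)$. Steps 4 and 1 extend this conclusion to every $x\in\Phi(\mathcal F)$. ∎

The second lemma is a standard perturbation formula.

**Lemma 2.3.** *Let $t\downarrow0$ along a sequence, and let*

$$
K_t=\begin{pmatrix}I+tP_t&\sqrt t\,H_t\\ \sqrt t\,H_t^T&-I-tQ_t\end{pmatrix}
$$

*be symmetric, with $(P_t,Q_t,H_t)\to(P,Q,H)$. Then*

$$
t^{-1}\log\lambda_+(K_t)\to\lambda\bigl(P+\tfrac12HH^T\bigr),\qquad
t^{-1}\log\lambda_-(K_t)\to\lambda\bigl(Q+\tfrac12H^TH\bigr).
$$

*Proof.* The matrix $\Xi_t=\frac{\sqrt t}{2}\begin{pmatrix}0&-H_t\\ H_t^T&0\end{pmatrix}$ is skew-symmetric. Expanding the exponentials gives

$$
e^{-\Xi_t}K_te^{\Xi_t}
=\operatorname{diag}\Bigl(I+t\bigl(P_t+\tfrac12H_tH_t^T\bigr),\ -I-t\bigl(Q_t+\tfrac12H_t^TH_t\bigr)\Bigr)+O(t^{3/2}).
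$$

By Weyl's inequality, the remainder changes the eigenvalues by $O(t^{3/2})$. ∎

*Proof of Theorem 2.1.* We begin, like the proof of (1.3) by J. Stoer reproduced in [13], with the singular value decomposition of $B$. Put $\Sigma=\operatorname{diag}(\sigma)$ and $R_0=\operatorname{diag}(\mu,-\nu)$. Apart from $m-k$ zero rows and columns, $M$ is orthogonally similar to

$$
\begin{pmatrix}
0&0&0&\Sigma\\ 0&0&0&G_0\\ 0&0&R_0&G\\ \Sigma&G_0^T&G^T&E
\end{pmatrix},
$$

with block sizes $k,z,p+q,k$. As $A$ varies subject to $W^TAW=R$, the blocks $G_0$, $G$, and $E=E^T$ are arbitrary.

An orthogonal transformation of the first two blocks replaces $\binom{\Sigma}{G_0}$ by $\binom F0$, where $F^TF=\Sigma^2+G_0^TG_0$. Deleting $z$ zero rows and columns leaves a matrix (2.2). By (F1), the possible lists $s=\log\lambda(F^TF)$ are exactly those with $2\log\sigma\preceq_z s$. Since $G$ and $E$ are free, the attainable spectra of (2.2) depend only on the singular values of $F$ and the eigenvalues of $R_0$.

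It therefore suffices to prove that, for Family I, $\Phi(\mathcal F)$ is the set of all points

$$
\Psi(X,Y)=\bigl(\lambda(X),\lambda(Y);\ \lambda(X_2),\lambda(Y_2),\lambda(X_1+Y_1)\bigr).\tag{2.6}
$$

For $X,Y$ as in (2.1) and $t>0$, put $F_t=I+\frac t2(X_1+Y_1)$ and

$$
K_t(X,Y)=\begin{pmatrix}
0&0&0&F_t\\
0&I+tX_2&0&\sqrt2\,tX_{12}^T\\
0&0&-I-tY_2&-\sqrt2\,tY_{12}^T\\
F_t&\sqrt2\,tX_{12}&-\sqrt2\,tY_{12}&t(X_1-Y_1)
\end{pmatrix},
$$

with block sizes $k,p,q,k$. Consider the orthogonal decomposition into vectors of the forms

$$
(\xi/\sqrt2,\ \xi',\ 0,\ \xi/\sqrt2)\qquad\text{and}\qquad(-\eta/\sqrt2,\ 0,\ \eta',\ \eta/\sqrt2).
$$

In these coordinates $K_t(X,Y)$ has diagonal blocks $I+tX$ and $-I-tY$, and its off-diagonal blocks are $O(t)$. Let $t\downarrow0$ and $(X_t,Y_t)\to(X,Y)$. Then $K_t(X_t,Y_t)\in\mathcal F$ for small $t$. Lemma 2.3 with $H=0$, together with inspection of the pivots, gives

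$$
t^{-1}\Phi\bigl(K_t(X_t,Y_t)\bigr)\to\Psi(X,Y).\tag{2.7}
$$

By Lemma 2.2, it follows that $\Psi(X,Y)\in\Phi(\mathcal F)$.

Conversely, let $x=(a,b;c,d,s)\in\Phi(\mathcal F)$. By Lemma 2.2, for each $t>0$ there is a matrix $K^{(t)}$ of the form (2.2) with $\Phi(K^{(t)})=tx$. After a block diagonal orthogonal similarity, its pivots are

$$
F=\operatorname{diag}(e^{ts/2}),\qquad R_0=\operatorname{diag}(e^{tc},-e^{td}).
$$

Then $K^{(t)}=K_t(X_t,Y_t)$ for unique symmetric matrices $X_t,Y_t$.

The eigenvalues of $K^{(t)}$ are $\pm1+O(t)$ as $t\downarrow0$, so its square is $I+O(t)$. The first block row of this square is $(FF^T,\ FG^T,\ FE)$. Hence $G=O(t)$ and $E=O(t)$, and so $X_t,Y_t$ are bounded. Along a convergent subsequence, (2.7) gives $x=\Psi(X,Y)$. ∎

Theorem 2.1 converts inequalities for sums and submatrices of symmetric matrices into inequalities for $M$. Here are three examples.

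**Corollary 2.4.** *For every matrix (1.2), in the notation of Theorem 2.1,*

$$
\sigma_{i+j-1}^2\le\alpha_i\beta_j,\qquad
\sigma_i^2\mu_j\le\alpha_1\beta_1\alpha_{i+j},\qquad
\sigma_i^2\nu_j\le\alpha_1\beta_1\beta_{i+j},
$$

*for all $i,j\ge1$ for which the respective left side is defined.*

*Proof.* The inequalities of Weyl and Cauchy give

$$
2\log\sigma_{i+j-1}\le\lambda_i(X_1)+\lambda_j(Y_1)\le\log\alpha_i+\log\beta_j.
$$

Next put $a=\log\alpha$. Compress the positive semidefinite matrix $a_1I-X$ to the span of the first $i$ eigenvectors of $X_1$ and the first $j$ eigenvectors of $X_2$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. The Courant–Fischer theorem therefore gives Aronszajn's inequality

$$
a_1-a_{i+j}\le\bigl(a_1-\lambda_i(X_1)\bigr)+\bigl(a_1-\log\mu_j\bigr).
$$

Together with $2\log\sigma_i\le\lambda_i(X_1)+\log\beta_1$, this proves the second inequality. The third follows by exchanging $X$ and $Y$. ∎

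## 3. MATRIX EXTENSIONS WITH A PRESCRIBED SCHUR COMPLEMENT

We now fix $A$ and $S$ in (1.1) and let $C$ vary. The positive eigenvalues of each pivot interact with the negative eigenvalues of the other. The matrices $U$ and $V$ below record this interaction.

**Theorem 3.1.** *Let $A$ and $S$ be symmetric, with $\operatorname{In}(A)=(p_1,q_1,0)$ and $\operatorname{In}(S)=(p_2,q_2,z)$. For lists $\alpha,\beta$ of positive numbers, statements* (i) *and* (ii) *are equivalent.*

(i) *Some matrix (1.1) with leading block $A$ and Schur complement $S$ has $\lambda_+(N)=\alpha$ and $\lambda_-(N)=\beta$.*

(ii) *There are symmetric matrices $X,Y$, partitioned as in (2.1) but with $X_i$ of order $p_i$ and $Y_i$ of order $q_i$, a $(p_1,q_2)$ matrix $U$, and a $(q_1,p_2)$ matrix $V$, such that*

$$
\begin{aligned}
\log\alpha&=\lambda(X),&\log\beta&=\lambda(Y),\\
\log\lambda_+(A)&\preceq_z\lambda(X_1-UU^T),&\log\lambda_-(A)&\preceq_z\lambda(Y_1-VV^T),\\
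\log\lambda_+(S)&=\lambda(X_2+V^TV),&\log\lambda_-(S)&=\lambda(Y_2+U^TU).
\end{aligned}\tag{3.1}
$$

*Proof.* We first reduce to $z=0$. We may assume that $S=\operatorname{diag}(0_z,S_0)$. Partition $C=(C_0,C_1)$ accordingly, and put $\Gamma=(I,\ A^{-1}C_0)$. Then

$$
N=\begin{pmatrix}\Gamma^TA\Gamma&\Gamma^TC_1\\ C_1^T\Gamma&S_0+C_1^TA^{-1}C_1\end{pmatrix}.
$$

Let $\Lambda=(\Gamma\Gamma^T)^{1/2}$. Since $\Lambda^{-1}\Gamma$ has orthonormal rows, replacing $\Gamma$ by $\Lambda$ in this formula preserves the nonzero eigenvalues. The new matrix has leading block $A'=\Lambda A\Lambda$, Schur complement $S_0$, and an arbitrary off-diagonal block $\Lambda C_1$.

The eigenvalues of $A'$ are the nonzero eigenvalues of $\Gamma^TA\Gamma$. As $C_0$ varies, the latter matrix runs through all symmetric extensions of $A$ by $z$ rows and columns that have the same rank as $A$. By (F2), the possible spectra of $A'$ are exactly those with

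$$
\lambda_+(A)\preceq_z\lambda_+(A'),\qquad\lambda_-(A)\preceq_z\lambda_-(A').
$$

This completes the reduction.

Let $\Psi(X,Y,U,V)$ be the tuple of the six right sides in (3.1), read row by row. We must show that these tuples make up $\Phi(\mathcal F)$ for Family II. Let $N_t(X,Y,U,V)$ be the matrix (1.1) with blocks

$$
\begin{aligned}
A_t&=\operatorname{diag}\bigl(I+t(X_1-UU^T),\ -I-t(Y_1-VV^T)\bigr),\\
D_t&=\operatorname{diag}\bigl(I+t(X_2-V^TV),\ -I-t(Y_2-U^TU)\bigr),\\
C_t&=\begin{pmatrix}tX_{12}&\sqrt{2t}\,U\\ \sqrt{2t}\,V&-tY_{12}\end{pmatrix}.
\end{aligned}
$$

For bounded parameters and small $t$, its Schur complement is

$$
\operatorname{diag}\bigl(I+t(X_2+V^TV),\ -I-t(Y_2+U^TU)\bigr)+O(t^{3/2}).
$$

When the four blocks are put in the order $p_1,p_2,q_1,q_2$, the matrix $N_t$ takes the form in Lemma 2.3, with

$$
H=\sqrt2\begin{pmatrix}0&U\\ V^T&0\end{pmatrix},\qquad P=X-\tfrac12HH^T,\qquad Q=Y-\tfrac12H^TH.
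$$

Hence, if $t\downarrow0$ and $(X_t,Y_t,U_t,V_t)\to(X,Y,U,V)$, then

$$
t^{-1}\Phi\bigl(N_t(X_t,Y_t,U_t,V_t)\bigr)\to\Psi(X,Y,U,V).\tag{3.2}
$$

By Lemma 2.2, every value of $\Psi$ lies in $\Phi(\mathcal F)$.

Conversely, let $x\in\Phi(\mathcal F)$. By Lemma 2.2, choose $N^{(t)}\in\mathcal F$ with $\Phi(N^{(t)})=tx$, and denote its blocks by $A_t,C_t,D_t$. We may take $A_t$ and $D_t$ diagonal, with their positive entries first.

As $t\downarrow0$, both $(N^{(t)})^2$ and $A_t^2$ are $I+O(t)$. The leading block of $(N^{(t)})^2$ is $A_t^2+C_tC_t^T$, so $C_t=O(\sqrt t)$. Thus $D_t$ differs from the Schur complement by $O(t)$, and

$$
A_t=J_1+O(t),\qquad D_t=J_2+O(t),\qquad\text{where } J_i=\operatorname{diag}(I_{p_i},-I_{q_i}).
$$

The off-diagonal block of $(N^{(t)})^2$ now gives $J_1C_t+C_tJ_2=O(t)$. So the $(p_1,p_2)$ and $(q_1,q_2)$ blocks of $C_t$ are $O(t)$. It follows that $N^{(t)}=N_t(X_t,Y_t,U_t,V_t)$ with bounded parameters. Along a convergent subsequence, (3.2) shows that $x$ is a value of $\Psi$. ∎

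Now let $A$ in (1.1) be possibly singular, with Moore–Penrose inverse $A^+$, and let $A_1$ be its restriction to its range. Let the columns of $W_0$ be an orthonormal basis of $\operatorname{Ker}(A)$. Put

$$
B=C^TW_0,\qquad S=W^T(D-C^TA^+C)W,
$$

where the columns of $W$ are again an orthonormal basis of $\operatorname{Ker}(B^T)$.

**Corollary 3.2.** *Prescribe $A$, $B$, and $S$, and let $z$ be the nullity of $S$. A pair $(\alpha,\beta)$ occurs as $(\lambda_+(N),\lambda_-(N))$ if and only if it satisfies Theorem* 2.1(ii), *with the singular values of $B$ and this $z$, for some pair $(\mu,\nu)$ that is attainable in Theorem* 3.1 *from $A_1$ and $S$.*

*Proof.* Place the coordinates of $\operatorname{Ker}(A)$ last. Then $N$ has the form (1.2), with leading block, constraint matrix, and reduced Hessian

$$
\begin{pmatrix}A_1&C_1\\ C_1^T&D\end{pmatrix},\qquad
\begin{pmatrix}0\\ B\end{pmatrix},\qquad
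\begin{pmatrix}A_1&C_1W\\ W^TC_1^T&W^TDW\end{pmatrix},
$$

respectively. The only restriction on $C_1$ and $D$ is that the Schur complement of $A_1$ in the third matrix equal $S$. So the third matrix is any of the extensions in Theorem 3.1, and it has nullity $z$. The first matrix is any symmetric matrix with this reduced Hessian. Theorem 2.1 now applies. ∎

**Remark 3.1.** In [13, Section 3], columns $C$ are adjoined to $B$ in a nonsingular matrix (1.2). Strong regularity is expressed there through the positive definiteness of $C^TWR^{-1}W^TC$. Suppose that the new columns are orthonormal and orthogonal to those of $B$, and that the new reduced Hessian $R'$ is nonsingular. With $W=(W',C)$, the matrix $C^TWR^{-1}W^TC$ is the inverse of the Schur complement of $R'$ in $R$. Theorem 3.1 thus gives the exact relation between its spectrum and the spectra of the two reduced Hessians.

## 4. ON THE INEQUALITIES DESCRIBING THE SPECTRUM

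Horn's set $T_r^h$ is defined recursively. It consists of the triples $(\mathcal I,\mathcal J,\mathcal L)$ of $r$-element subsets of $\{1,\dots,h\}$, with elements $i_1<\dots<i_r$, $j_1<\dots<j_r$, and $l_1<\dots<l_r$, such that

$$
\sum_{g=1}^r(i_g+j_g-l_g)=\frac{r(r+1)}2
$$

and

$$
\sum_{g\in\mathcal I'}i_g+\sum_{g\in\mathcal J'}j_g-\sum_{g\in\mathcal L'}l_g\le\frac{r'(r'+1)}2
$$

for all $1\le r'<r$ and $(\mathcal I',\mathcal J',\mathcal L')\in T^r_{r'}$. We use the following theorem [14, 16]; for this formulation and the real case, see [8, Theorems 1 and 3].

**(F3)** Lists $u,v,w$ of length $h$ are the spectra of symmetric matrices $P,Q,P+Q$ if and only if $\sum w_i=\sum u_i+\sum v_i$ and

$$
\sum_{i\in\mathcal I}u_i+\sum_{j\in\mathcal J}v_j-\sum_{l\in\mathcal L}w_l\ge0\tag{4.1}
$$

for all $1\le r<h$ and $(\mathcal I,\mathcal J,\mathcal L)\in T_r^h$.

Return to the notation of Theorem 2.1, and put $h=2k+p+q$. For a list $\tau$ of $k$ positive numbers, form three sequences of length $h$ by concatenation, without reordering:

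$$
\gamma=(\alpha,\beta),\qquad \rho=(\mu,\mathbf 1_k,\nu,\mathbf 1_k),\qquad \pi=(\tau^2,\mathbf 1_{h-k}).
$$

Here $\mathbf 1_j$ consists of $j$ ones. Let $\mathcal D$ be the set of positions occupied by $\mu$ and $\nu$ in $\rho$, and write $[j]=\{1,\dots,j\}$. To a triple in $T_r^h$ attach the integers

$$
e=|\mathcal I\cap\mathcal D|+2\,|\mathcal J\cap[k]|-r,\qquad
f=|\mathcal I\cap[k+p]|-|\mathcal L\cap[k+p]|.
$$

Call the triple *balanced* if $e=f=0$.

**Theorem 4.1.** *Statements* (i) *and* (ii) *of Theorem* 2.1 *are equivalent to the following.*

(iii) *The lists $\alpha,\beta$ have lengths $k+p,k+q$, and there is a list $\tau$ with $\sigma\preceq_z\tau$ such that*

$$
\prod\alpha_i\prod\beta_i=\prod\mu_i\prod\nu_i\prod\tau_i^2\tag{4.2}
$$

*and, for every balanced triple in $T_r^h$ with $1\le r<h$,*

$$
\prod_{l\in\mathcal L}\gamma_l\le\prod_{i\in\mathcal I}\rho_i\prod_{j\in\mathcal J}\pi_j.\tag{4.3}
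$$

*If $R$ is nonsingular, then $\tau=\sigma$, and no auxiliary unknowns occur.*

*Proof.* Put $(a,b,c,d,s)=\log(\alpha,\beta,\mu,\nu,\tau^2)$. We show that $(a,b;c,d,s)$ has the form (2.6) if and only if (4.2) and (4.3) hold. The factorization used below is the usual link between diagonal blocks and sums; compare [18].

Let $\omega>0$ be such that all entries of $a+\omega$, $b+\omega$, $c+\omega$, $d+\omega$, and $s+2\omega$ are positive. For large $\Omega$, the sequences

$$
u=(c+\omega+\Omega,\ \Omega\mathbf 1_k,\ d+\omega,\ \mathbf 0_k),\qquad
v=(s+2\omega,\ \mathbf 0_{h-k}),\qquad
w=(a+\omega+\Omega,\ b+\omega)
$$

are lists. Their trace condition in (F3) is (4.2). The left side of (4.1) equals

$$
\delta+e\omega+f\Omega,
$$

where $\delta$ is the logarithm of the right side of (4.3) minus that of its left side.

We also need a limit formula. Let symmetric matrices $Z_\Omega$ converge, as $\Omega\to\infty$, to a matrix with diagonal blocks $Z_1,Z_2$. Then

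$$
\lambda\bigl(\operatorname{diag}(\Omega I,0)+Z_\Omega\bigr)=\bigl(\lambda(Z_1)+\Omega,\ \lambda(Z_2)\bigr)+o(1).\tag{4.4}
$$

To see this, multiply the matrix by $t=2/\Omega$, subtract $I$, and apply Lemma 2.3 with $H=0$.

Suppose that $X,Y$ realize (2.6). Taking traces gives (4.2). Factor

$$
X+\omega I=(G_1,G_2)^T(G_1,G_2),\qquad Y+\omega I=(H_1,H_2)^T(H_1,H_2),\tag{4.5}
$$

where the factors are square and $G_1,H_1$ have $k$ columns. Put

$$
P=\operatorname{diag}(G_2G_2^T+\Omega I,\ H_2H_2^T),\qquad
Q=\begin{pmatrix}G_1\\ H_1\end{pmatrix}\begin{pmatrix}G_1\\ H_1\end{pmatrix}^T.\tag{4.6}
$$

Then $\lambda(P)=u$ and $\lambda(Q)=v$, while $\lambda(P+Q)=w+o(1)$ by (4.4). By (F3), every triple satisfies

$$
\liminf_{\Omega\to\infty}\,(\delta+e\omega+f\Omega)\ge0.
$$

For balanced triples this is (4.3). Applying the same conclusion to $X=0$ and $Y=0$, where $\delta=0$, shows that every triple in $T_r^h$ satisfies

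$$
f>0,\qquad\text{or}\qquad f=0\ \text{ and }\ e\ge0.\tag{4.7}
$$

Conversely, assume (4.2) and (4.3). By (4.7), we can fix $\omega$ so large that $\delta+e\omega\ge0$ for all triples with $f=0$. Then (4.1) holds for all triples once $\Omega$ is large. By (F3), there are symmetric matrices $Q_\Omega$ with

$$
\lambda(Q_\Omega)=v,\qquad\lambda\bigl(\operatorname{diag}(u)+Q_\Omega\bigr)=w.
$$

They are bounded, so they converge to some $Q$ along a sequence $\Omega\to\infty$. This $Q$ has spectrum $v$ and is positive semidefinite of rank $k$.

Write $P=\operatorname{diag}(u)$ and $Q$ in the form (4.6), with $G_2,H_2$ independent of $\Omega$ and having $p,q$ columns. By (4.4),

$$
\lambda(G_1G_1^T+G_2G_2^T)=a+\omega,\qquad \lambda(H_1H_1^T+H_2H_2^T)=b+\omega.
$$

The matrices $G_2^TG_2$, $H_2^TH_2$, and $G_1^TG_1+H_1^TH_1$ have spectra $c+\omega$, $d+\omega$, and $s+2\omega$. Hence the matrices $X,Y$ defined by (4.5) realize (2.6). ∎

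We do not claim that the system (4.3) is irredundant.

**Corollary 4.2.** *For fixed $k,p,q,z$, the tuples $\log(\alpha,\beta,\mu,\nu,\sigma)$ arising from matrices (1.2) form a convex polyhedral cone. For fixed inertias of $A$ and $S$, with $A$ nonsingular, so do the tuples $\log(\lambda_\pm(N),\lambda_\pm(A),\lambda_\pm(S))$ arising from matrices (1.1). In both problems, entrywise products and positive powers of attainable data are therefore attainable.*

*Proof.* The conditions in Theorem 4.1(iii) are linear and homogeneous in the logarithms. Projecting out $\log\tau$ gives the first assertion.

For the second, use the spectra of $X_1,X_2,Y_1,Y_2$, the squared singular values of $U,V$, and the last four right sides of (3.1) as auxiliary unknowns. By (F3), each of the four sums in (3.1) imposes finitely many homogeneous linear conditions. So does the relation between the spectrum of $X$ or $Y$ and those of its diagonal blocks: see [18], or take $q=0$ and $b=0$ in the preceding proof.

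These conditions together are sufficient. Choose $U,V$ with the given singular values, and then choose the four diagonal blocks so that the sums have the required spectra. The blocks can be completed to $X$ and $Y$, because the two diagonal blocks of a symmetric matrix can be orthogonally conjugated independently. Projecting out the auxiliary unknowns finishes the proof. ∎

As an illustration, let $k=2$ and $\operatorname{In}(R)=(1,0,0)$. Put

$$
a=\log\alpha,\qquad c=\log\mu_1,\qquad \Delta_\beta=\log(\beta_1/\beta_2),\qquad \Delta_\sigma=2\log(\sigma_1/\sigma_2).
$$

By (F2) and the trace identity, a matrix $X$ with $\lambda(X)=a$ and $X_2=(c)$ exists if and only if $a_3\le c\le a_1$. The gap between the two eigenvalues of $X_1$ then ranges over the interval

$$
\bigl[\,|a_1-a_2+a_3-c|,\ \ a_1-a_3-|a_2-c|\,\bigr].
$$

The gaps of two symmetric $(2,2)$ matrices and of their sum are restricted only by the triangle inequalities. Hence the complete set of conditions on the spectrum of $M$ is

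$$
\begin{gathered}
\alpha_1\alpha_2\alpha_3\beta_1\beta_2=\mu_1\sigma_1^2\sigma_2^2,\qquad \alpha_3\le\mu_1\le\alpha_1,\\
|a_1-a_2+a_3-c|\le\Delta_\beta+\Delta_\sigma,\qquad
|a_2-c|+|\Delta_\beta-\Delta_\sigma|\le a_1-a_3.
\end{gathered}
$$
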